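# SHARP ORDER OF SPURIOUS LIKELIHOOD GAINS IN FORWARD SELECTION FOR GENERALIZED VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Honda and Lin (2020) stop forward selection with a threshold proportional to the size of the current model. We ask whether a forward procedure can actually produce spurious gains of that size, and for how long after the true model is covered. The answer depends on the square root of the smallest normalized sparse eigenvalue $\lambda$. If step $k$ comes $m$ steps after the last relevant covariate enters, its likelihood ratio statistic is at most of order $m^{-\sqrt\lambda}\{mL+k\log(p\vee n)\}$, where $L$ is the spline dimension. For every $\lambda\in(0,1)$, we construct models that satisfy the assumptions of Honda and Lin and attain this order. Both results rest on a sharp deterministic inequality: the least squares gain can grow by a factor of order $m^{1-\sqrt\lambda}$ in $m$ forward steps, and no more. Consequently, the threshold needed to stop on time has order $L+|S|\log(p\vee n)$, where $|S|$ is the current model size.

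*Key words and phrases:* forward procedure, Hardy's inequality, sparse eigenvalue, spurious gain, stopping rule, varying coefficient model.

## 1. Introduction

Let $(Y_i,\boldsymbol X_i,Z_i)$, $i=1,\dots,n$, be a random sample from a generalized varying coefficient model. Thus $\boldsymbol X_i\in R^p$, $X_{i1}\equiv1$, $Z_i\in[0,1]$, and the conditional density of $Y_i$ is
$$\exp\{y\theta_i^*-b(\theta_i^*)+c(y)\},\qquad \theta_i^*=\boldsymbol X_i^T\boldsymbol g^*(Z_i).$$
The set $\mathcal M=\{j:g_j^*\not\equiv0\}$ is small, while $p$ may be exponentially large.

Forward procedures look for $\mathcal M$ by adding one covariate at a time. See Wang (2009) and Ing and Lai (2011) for linear models, Cheng, Honda and Zhang (2016) for varying coefficient models, and Zheng, Hong and Li (2020) for generalized linear models. Their stopping rules, often based on the EBIC of Chen and Chen (2008), do not charge more for a covariate as the model grows.

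Honda and Lin (2020), hereafter HL, argued that the charge should grow. With $L$ spline coefficients per covariate and $p_n=p\vee n$, they accept a step from $S$ only if the likelihood ratio statistic exceeds a diverging multiple of $L|S|\log p_n$. The factor $|S|$ comes from a union bound over all $S\supset\mathcal M$.

However, a forward procedure visits only one chain of models, and each step is constrained by the comparisons made before it. We therefore ask how large a spurious gain can be on this chain. We show that the factor $|S|$ is attained just after $\mathcal M$ is covered, and that it then wears off at the exact rate $m^{-\sqrt\lambda}$ in the number $m$ of further steps.

Two lines of work are closest to ours. Berk et al. (2013) and Bachoc, Blanchard and Neuvial (2018) studied the largest squared $t$-statistic over all submodels, which can have order $|S|\log(p/|S|)$ for well-conditioned designs. Their lower bounds use a covariate weakly correlated with many others, and we borrow this device. But their submodel is chosen to maximize the statistic, and nothing forces a forward procedure to visit it.

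Das and Kempe (2011) and Elenberg et al. (2018) bounded the joint gain of several covariates by a multiple of the sum of their individual gains. Kozbur (2020) used this type of bound in his analysis of linear forward regression. He also proved that a threshold of order $\log p$ selects $O(|\mathcal M|)$ covariates. For our question, the Das–Kempe inequality gives the exponent $\lambda$ in place of $\sqrt\lambda$. It has long been known that a later gain can exceed an earlier one (e.g. Hamilton (1987)), but we know of no earlier sharp rate for this growth.

Section 2 states the results and Section 3 describes the designs that attain the bounds. Section 4 contains the technical assumptions and the proofs of the theorems, and Section 5 concludes. The lemmas are proved in the supplementary material.

Below, $C,C_1,c_1,\dots$ are positive constants independent of $n$, and $C$ may vary between occurrences. We write $a_n\sim b_n$ for sequences of the same order, and $\boldsymbol e_x$ for the $x$th coordinate vector. The norm $\|\cdot\|$ is the Euclidean or operator norm.

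## 2. Gains along the forward path

### 2.1 Notation

Let $B(z)$ be the $L$-dimensional equispaced B-spline basis of a fixed order. We also allow $L=1$ and $B\equiv1$, which gives generalized linear models. Put $\boldsymbol W_{iS}=\boldsymbol X_{iS}\otimes B(Z_i)$ and
$$\Lambda(\theta)=2\sum_{i=1}^n\{Y_i\theta_i-b(\theta_i)\},\qquad\theta\in R^n.$$
Let $\widehat\theta_S$ maximize $\Lambda$ over the vectors $(\boldsymbol W_{iS}^T\boldsymbol\beta)_{i\le n}$. For $S\subset S'$, write $G(S,S')=\Lambda(\widehat\theta_{S'})-\Lambda(\widehat\theta_S)$.

With $\sigma_i=b''(\theta_i^*)$, let $\mathcal V_S\subset R^n$ be the space of vectors $(\sigma_i^{1/2}\boldsymbol W_{iS}^T\boldsymbol\beta)_{i\le n}$, and let $P_S$ be the orthogonal projection on it. We abbreviate $\mathcal V_{\{j\}}$ and $P_{\{j\}}$ to $\mathcal V_j$ and $P_j$. The *normal model* is the case $b(\theta)=\theta^2/2$.

### 2.2 Forward selection procedures

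We study both procedures of HL. They start from $S_0=\{1\}$ and set $S_k=S_{k-1}\cup\{j_k\}$. With $S=S_{k-1}$, the index $j_k\notin S$ maximizes
$$G_j^{FR}(S)=G(S,S\cup\{j\})$$
in forward regression (FR), and
$$G_j^{SC}(S)=\sup_{\beta\in R^L}\Lambda\big(\widehat\theta_S+(\boldsymbol W_{i\{j\}}^T\beta)_{i\le n}\big)-\Lambda(\widehat\theta_S)$$
in sequentially conditional screening (SC). Define the $k$th *gain* and the *covering time* by
$$G_k=G(S_{k-1},S_k),\qquad\tau=\min\{k:\mathcal M\subset S_k\}.$$
Gains with $k>\tau$ are spurious. Since $G_j^{FR}\ge G_j^{SC}$, both procedures satisfy
$$G_k\ge G_j^{SC}(S_{k-1})\quad\text{for all }j\notin S_{k-1}.\tag{2.1}$$

A stopping rule accepts step $k$ as long as $G_k>t_k$ and $k<K_n$, where $K_n\ge2$ limits the model size. Let $\widehat k$ be the number of accepted steps. The rule of HL has $t_k=2\xi_nLk\log p_n$ with $\xi_n\to\infty$.

### 2.3 Critical assumptions and main theorems

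We call $S$ *$\lambda$-separated* if
$$\Big\|\sum_{j\in S}v_j\Big\|^2\ge\lambda\sum_{j\in S}\|v_j\|^2\quad\text{for all }v_j\in\mathcal V_j.$$
This says that the information matrix of $S$, normalized to have identity diagonal blocks, has no eigenvalue below $\lambda$.

**Assumption EV:** For a fixed $\lambda\in(0,1)$, with probability tending to 1, all $S$ with $|S|\le K_n$ are $\lambda$-separated.

**Assumption UB:** $K_n^3L(L+\log p_n)\log K_n=o(n)$.

The eigenvalue assumption of HL implies Assumption EV for some $\lambda$. Their conditions $L\sim n^{1/5}$ and $K_n^3L^2\log p_n=o(n)$ imply Assumption UB.

All our results hold for both FR and SC. The first is deterministic and does not involve $\mathcal M$.

**Theorem 1.** *Consider the normal model and let $\lambda\in(0,1)$.*

*(i) For any data, if $S_k$ is $\lambda$-separated and $1\le m\le k$, then*
$$G_k\le7\lambda^{-3/2}\,m^{1-\sqrt\lambda}\,G_{k-m+1}.$$

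*(ii) For every $m$ there are data with $L=1$ such that all sets are $\lambda$-separated, no ties occur, and*
$$G_m\ge\tfrac1{12}\,m^{1-\sqrt\lambda}\,G_1>0.$$

For comparison, let $R_y$ be the sum of the last $y$ gains. The inequality of Das and Kempe (2011) gives $G_{k-y+1}\ge\lambda R_y/y$. Hence $G_k\le R_m\prod_{y=2}^m(1-\lambda/y)\le Cm^{1-\lambda}G_{k-m+1}$. That argument applies the eigenvalue bound to one residual at a time. We obtain the sharp exponent by applying it to a weighted sum of all $m$ residuals.

The next theorem bounds the spurious gains for a general $b$.

**Theorem 2.** *Suppose that Assumptions EV and UB and the assumptions of Subsection 4.1 hold. There is a constant $C_U$ such that, with probability tending to 1, simultaneously for all $k<K_n$ and $1\le m\le k-\tau$,*
$$G_{k-m+1}+\dots+G_k\le C_U(mL+k\log p_n)\tag{2.2}$$
*and*
$$G_k\le C_U\,\frac{mL+k\log p_n}{m^{\sqrt\lambda}}.\tag{2.3}$$

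Our last theorem shows that both bounds are attained.

**Theorem 3.** *For every $\lambda\in(0,1)$ there is $c_\lambda>0$ with the following property. Let $p\ge n$, and let the integers $s=s_n\to\infty$ and $m=m_n$ satisfy*
$$1\le m\le c_\lambda s,\qquad m^4L=o(s\log p),\qquad s^8L^3\log p=o(n).\tag{2.4}$$
*Then there are normal models with $|\mathcal M|=s$ in which, with probability tending to 1,*
$$s\le\tau\le\frac{5s}4,\qquad\min_{k\le\tau+m}G_k\ge c_\lambda\frac{s\log p}m,\qquad G_{\tau+m}\ge c_\lambda\frac{s\log p}{m^{\sqrt\lambda}}.$$
*These models satisfy the assumptions of Theorem 2 with the given $\lambda$ and $K_n=C_0s$, for any fixed integer $C_0\ge2$. If $L\sim n^{1/5}$ and $C_0$ is large, they also satisfy all the assumptions of HL, including those on signal strength.*

Under (2.4) we have $mL=o(s\log p)$, so Theorem 3 matches (2.2) and (2.3) up to constants at $k=\tau+m$. In ultra-high dimensions, (2.4) can allow every scale of $m$. For example, if $L\sim n^{1/5}$, $\log p\sim n^{1/4}$ and $s\sim n^{1/100}$, it holds for all $1\le m\le c_\lambda s$.

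**Corollary 1.** *The following hold with probability tending to 1.*

*(i) In the setting of Theorem 2, if $t_k\ge C_U(L+k\log p_n)$ for all $k<K_n$, then $\widehat k\le\tau$.*

*(ii) In the same setting, if $t_k\equiv t\ge2C_U(L+\log p_n)$, then $\widehat k-\tau\le2C_U\tau\log p_n/t$.*

*(iii) In the models of Theorem 3, if $t_k<c_\lambda s\log p/m$ for all $k\le2s$, then $\widehat k-\tau\ge m$.*

Part (i) is (2.2) with $m=1$, part (ii) is (2.2) with $k=\widehat k$ and $m=\widehat k-\tau$, and part (iii) is immediate from Theorem 3. We draw three conclusions.

1. The product $L|S|\log p_n$ can be replaced by the sum $L+|S|\log p_n$. Lowering the threshold cannot cause an earlier stop, so the smaller threshold gives $\widehat k=\tau$ whenever the rule of HL does. The term $L$ is the number of degrees of freedom of one step. Part (iii) with $m=1$ shows that the other term is also needed.

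2. Under the assumptions of HL, $K_n=o(L)$, and hence $L+K_n\log p_n=o(L\log p_n)$. So the constant charge $L(\log n+2c_E\log p)$, $c_E>0$, of Cheng, Honda and Zhang (2016) already stops on time, even when $|\mathcal M|\to\infty$.

3. In parametric models, the dependence on $|S|$ advocated by HL is necessary. Take $L=1$, $p=n$, $s\sim n^{1/9}$ and $m\sim s^{1/4}$. Then every threshold of order $\log p$ accepts a diverging number of steps after $\tau$.

## 3. Least favorable designs

### 3.1 A design with growing gains

Given $m$ and $\lambda$, put
$$a=\frac{1-\sqrt\lambda}2,\qquad a_y=\frac a{y+1},\qquad d_x=\Big(1-\sum_{x<y\le m}a_y^2\Big)^{1/2}.$$
Let $\Gamma(m,\lambda)$ be the Gram matrix of the unit vectors
$$q_x=d_x\boldsymbol e_x-\sum_{x<y\le m}a_y\boldsymbol e_y\in R^m,\qquad x=1,\dots,m.$$
These vectors will be selected in the order $m,m-1,\dots,1$. Selecting $q_t$ raises all the remaining scores by a factor of about $1+a/t$.

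### 3.2 A model in which the procedures accumulate noise

Assume (2.4) and put
$$\eta^2=\lambda(1-\lambda)/8,\qquad\lambda'=\lambda(1+5\eta^2/m)<1,\qquad v_x=\eta(1+x/m)/\sqrt m.$$
Split $\{2,\dots,p\}$ into $\mathcal M$, $\mathcal D_-$, $\mathcal C$ and $\mathcal D_+$. The first three sets have sizes $s$, $s$ and $m$. We label the members of $\mathcal C$ by $x=1,\dots,m$, and call the members of $\mathcal D_\pm$ *decoys*. Set $X_j=X_j^0+l_j^TF$, where
$$l_j^T=\begin{cases}(1,0)/\sqrt s,&j\in\mathcal M,\\(4,\pm1)/\sqrt s,&j\in\mathcal D_\pm,\\(0,v_x),&j=x\in\mathcal C.\end{cases}$$
The two coordinates of $F$ and the $X_j^0$, $j\notin\mathcal C$, are independent random signs. The vector $X^0_{\mathcal C}$ is independent of them. It is centered, has bounded coordinates, and has covariance $\Gamma(m,\lambda')$; see Lemma 4. The intercept has zero loading.

Let $Z\sim U[0,1]$, $\varepsilon\sim N(0,1)$ and $\boldsymbol X$ be independent, and set
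$$Y=\gamma\sum_{j\in\mathcal M}X_j+\varepsilon,\qquad s\sqrt{\frac{L\log p}n}=o(\gamma^2),\qquad\gamma^2=o\Big(\frac1{s^3L}\Big).\tag{3.1}$$
Such a $\gamma>0$ exists by (2.4). Rescaling the covariates to unit variance would not affect either procedure.

About $s/8$ decoys enter before $\mathcal M$ is covered. The large pool $\mathcal D_+$ supplies decoys with extreme noise scores, and this noise accumulates on the second factor. The small pool $\mathcal D_-$ cancels the signal on that factor, which keeps $\mathcal C$ from entering early. After time $\tau$, the accumulated noise serves as the response for the design of Subsection 3.1.

## 4. Assumptions and proofs

### 4.1 Technical assumptions

The following are implied by the corresponding assumptions of HL, where $\sqrt{L/n}\sim L^{-2}$. We need no condition on signal strength, and no smoothness in misspecified models.

**Assumption X:** $\max_j|X_{ij}|\le C$.

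**Assumption CF:** $|\theta_i^*|\le C_\theta$, and for some $\boldsymbol\beta^*$ the values $\theta_i^0=\boldsymbol W_{i\mathcal M}^T\boldsymbol\beta^*$ satisfy $|\theta_i^0-\theta_i^*|\le C\sqrt{L/n}$.

**Assumption B:** On a neighborhood of $[-C_\theta,C_\theta]$, $b''$ is bounded away from $0$ and $\infty$, and $b'''$ exists and is bounded.

**Assumption W:** With probability tending to 1, the eigenvalues of $Ln^{-1}\sum_i\boldsymbol W_{iS}\boldsymbol W_{iS}^T$ lie in $[1/C,C]$ for all $|S|\le K_n$.

**Assumption E:** The errors $\varepsilon_i=Y_i-b'(\theta_i^*)$ satisfy $\mathrm E\{|\varepsilon_i|^r\mid\boldsymbol X_i,Z_i\}\le r!\,C^r$ for all integers $r\ge2$.

### 4.2 Technical lemmas

The exponent $\sqrt\lambda$ comes from Lemma 1. Put $H_m=\sum_{x\le m}1/x$ and
$$\alpha_x=x^{-1/2}-(x+1)^{-1/2}\quad(x<m),\qquad\alpha_m=m^{-1/2}.$$
Then $\sum_{y\ge x}\alpha_y=x^{-1/2}$, which is the extremal sequence for Hardy's inequality.

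**Lemma 1.** *Let $g_1,\dots,g_m>0$ and $h_x=g_x\sum_{y\ge x}\alpha_y/g_y$. If $\lambda\sum_xh_x^2\le H_m+D$ with $D\ge0$, then*
$$g_1^2\le7e^{D/2}\lambda^{-3/2}m^{1-\sqrt\lambda}g_m^2.$$

Lemma 2 says that likelihood fits containing $\mathcal M$ behave almost like projections. Write
$$\rho_S=\big(\sigma_i^{-1/2}\{Y_i-b'(\widehat\theta_{S,i})\}\big)_{i\le n},\qquad\delta_n=K_n\sqrt{L(L+\log p_n)/n}.$$
Assumption UB says that $\delta_n^2K_n\log K_n\to0$.

**Lemma 2.** *Under the assumptions of Theorem 2, the following hold with $\delta=C\delta_n$ and with probability tending to 1, simultaneously for all $\mathcal M\cup\{1\}\subset S\subsetneq S'$ with $|S'|\le K_n$.*

*(i) $P_S\rho_S=P_{S'}\rho_{S'}=0$. The vectors $u=P_{S'}\rho_S$ and $u'=\rho_S-\rho_{S'}-u$ satisfy*
$$\|u\|\ge(1-\delta)G(S,S')^{1/2},\qquad\|u'\|\le\delta\,G(S,S')^{1/2}.$$

*(ii) $\|P_j\rho_S\|\le(1+\delta)G_j^{SC}(S)^{1/2}$ for $j\notin S$.*

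*(iii) $G(S,S')\le C(|S'\setminus S|L+|S'|\log p_n)$.*

*In the normal model, (i) and (ii) hold with $\delta=0$ for all data and all $S\subset S'$.*

The remaining lemmas concern the designs of Section 3.

**Lemma 3.** *Let $\Gamma=\Gamma(m,\lambda)$.*

*(i) The eigenvalues of $\Gamma$ lie in $[\lambda,2-\lambda]$.*

*(ii) Let $v\in R^m$ have all entries at least $v_0>0$, and let $A=\{t+1,\dots,m\}$ with $1\le t\le m$. For all $x\le t$,*
$$1-\Gamma_{xA}\Gamma_{AA}^{-1}\Gamma_{Ax}=d_t^2\in[7/8,1],\qquad v_x-\Gamma_{xA}\Gamma_{AA}^{-1}v_A=v_x+f_t.$$
*Here $f_t\ge0$ does not depend on $x$, and*
$$v_0\Big(\frac{m+2}{t+2}\Big)^a\le v_t+f_t\le(v^T\Gamma^{-1}v)^{1/2}.$$

**Lemma 4.** *Every correlation matrix with eigenvalues in $[\lambda,2]$ is the covariance of a centered random vector whose coordinates are bounded by a constant depending only on $\lambda$.*

For the model of Subsection 3.2, let $\Sigma=\mathrm E\boldsymbol X\boldsymbol X^T$, $\Sigma_{jj'|S}=\Sigma_{jj'}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj'}$ and $N=\sqrt n\gamma$. Let $\phi$ be an $L^2[0,1]$-orthonormal basis of the spline space with $\phi_1\equiv1$. Define the noise scores $U_j=n^{-1/2}\sum_iX_{ij}\phi(Z_i)\varepsilon_i\in R^L$, and for $j\notin S$ put
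$$U_j(S)=U_j-\sum_{j'\in S}(\Sigma_{jS}\Sigma_{SS}^{-1})_{j'}U_{j'},\qquad\pi_j(S)=\sum_{j'\in\mathcal M\setminus S}\Sigma_{jj'|S}.$$
Let $T_j(S)$ be the square root of the selection criterion. Let $\omega_j(S)$ be $\Sigma_{jj|S}$ for FR and $\Sigma_{jj}$ for SC.

**Lemma 5.** *Assume (2.4) with $c_\lambda\le4\eta^2/17$. The model of Subsection 3.2 satisfies the assumptions listed in Theorem 3, and*
$$\sum_{j\in\mathcal D_-}|U_{j1}|=O_p(s),\qquad\sum_{j\in\mathcal C}\|U_j\|^2=O_p(mL).$$
*There are absolute constants $C_1,c_1$ such that, with probability tending to 1:*

*(i) $\max_j\|U_j\|\le\zeta:=C_1\sqrt{L+\log p}$.*

*(ii) At least $s$ indices $j\in\mathcal D_+$ have $U_{j1}\ge2c_1\sqrt{\log p}$.*

*(iii) Uniformly in $|S|<2s$ and $j\notin S$,*
$$T_j(S)=\omega_j(S)^{-1/2}\big\|N\pi_j(S)\boldsymbol e_1+U_j(S)\big\|+o(\sqrt{\log p}).$$
*If $\mathcal M\subset S$, the remainder is $o(\sqrt{\log p}/s)$.*

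### 4.3 Proofs of Theorems 1–3

**Proof of Theorems 1(i) and 2.** We treat the two statements together. For Theorem 1 take $\delta=0$. For Theorem 2, work on the events of Lemma 2 and Assumption EV with $m\le k-\tau$. Then $\delta^2mH_m\to0$ uniformly.

First let $w=\sum_{j\in S_k}v_j$ with $v_j\in\mathcal V_j$. Since $\|w\|^2=\sum_j(P_jw)^Tv_j$, the Cauchy–Schwarz inequality and separation give
$$\lambda\|w\|^2\le\sum_{j\in S_k}\|P_jw\|^2\qquad(w\in\mathcal V_{S_k}).\tag{4.1}$$

We count steps backwards from $k$. For $1\le x\le m$, put $g_x=G_{k-x+1}^{1/2}$ and $j(x)=j_{k-x+1}$. Let $u_x,u_x'$ be the vectors of Lemma 2(i) for the pair $S_{k-x}\subset S_{k-x+1}$. The vector $u_x$ lies in $\mathcal V_{S_{k-x+1}}$ and is orthogonal to $\mathcal V_{S_{k-x}}$, so the $u_x$ are mutually orthogonal. By telescoping,
$$r_y:=P_{S_k}\rho_{S_{k-y}}=\sum_{x\le y}(u_x+P_{S_k}u_x').\tag{4.2}$$
Lemma 2 and (2.1) give
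$$P_jr_y=0\quad(j\in S_{k-y}),\qquad\|P_{j(x)}r_y\|\le(1+\delta)g_y\quad(x\le y).\tag{4.3}$$

Applying (4.1) to $r_y$, we obtain
$$(1-\delta-\delta\sqrt m)\Big(\sum_{x\le y}g_x^2\Big)^{1/2}\le\|r_y\|\le(1+\delta)\sqrt{y/\lambda}\,g_y.$$
Hence
$$\sum_{x\le y}g_x\le Cy\,g_y.\tag{4.4}$$
The bounds on $G_k$ are trivial if $g_1=0$. Otherwise (4.4) shows that every $g_y$ is positive.

Let $h$ be as in Lemma 1 and set $w=\sum_y\alpha_yr_y/g_y$. By (4.3), $P_jw=0$ for $j\in S_{k-m}$, and
$$\|P_{j(x)}w\|\le(1+\delta)\sum_{y\ge x}\alpha_y=(1+\delta)x^{-1/2}.$$
So (4.1) gives $\sqrt\lambda\|w\|\le(1+\delta)\sqrt{H_m}$.

On the other hand, (4.2) gives $w=\sum_x(h_x/g_x)(u_x+P_{S_k}u_x')$. Therefore $\|w\|\ge\|h\|-2\delta\|h\|_1$. By (4.4),
$$\|h\|_1=\sum_y\frac{\alpha_y}{g_y}\sum_{x\le y}g_x\le C\sum_yy\alpha_y=C\sum_{x\le m}x^{-1/2}\le2C\sqrt m.$$
Thus $\sqrt\lambda\|h\|\le\sqrt{H_m}+C\delta\sqrt m$.

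If $\delta=0$, Lemma 1 applies with $D=0$ and proves Theorem 1(i). In the setting of Theorem 2, it applies with $D=1$ for large $n$. Using each window length $x\le m$ in turn, we get $G_k\le Cx^{1-\sqrt\lambda}G_{k-x+1}$. Hence
$$\sum_{x\le m}G_{k-x+1}\ge C^{-1}G_k\sum_{x\le m}x^{\sqrt\lambda-1}\ge C^{-1}m^{\sqrt\lambda}G_k.$$
The left side equals $G(S_{k-m},S_k)$. Lemma 2(iii) now gives (2.2) and (2.3). ∎

**Proof of Theorem 1(ii).** Take $n=p=m+1$, and identify $R^m$ with the orthogonal complement of the constant vector in $R^n$. Use $q_1,\dots,q_m$ as covariates, and choose the response to have inner product $v_x=1+x/m$ with $q_x$. Separation follows from Lemma 3(i).

Suppose that $q_m,\dots,q_{t+1}$ have entered. By Lemma 3(ii), the criterion of $q_x$ is $(v_x+f_t)^2/d_t^2$ for FR and $(v_x+f_t)^2$ for SC. Both are uniquely maximized at $x=t$. So $G_1=4$, and
$$G_m\ge\{(m+2)/3\}^{2a}\ge m^{1-\sqrt\lambda}/3.\qquad∎$$

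**Proof of Theorem 3.** We work on the event of Lemma 5 and take $n$ large. Constants in this proof depend only on $\lambda$, and $c_\lambda$ is chosen last. From (2.4) and (3.1) we have $s^5L^2\log p=o(N^2)$. Hence
$$s^{3/2}\zeta=o(N),\qquad\zeta^2/N=o(\sqrt{\log p}).\tag{4.5}$$

Let $|S|<2s$ and $j\notin S$. Then $\|\Sigma_{SS}^{-1}\|\le1/\lambda$ and $\|\Sigma_{jS}\|\le C$. If $j\notin\mathcal C$, we also have $\|\Sigma_{jS}\|\le C\|l_j\|\le C/\sqrt s$. Therefore
$$\|U_j(S)\|\le C\zeta\quad(j\notin\mathcal C),\qquad\|U_j(S)\|\le C\sqrt s\,\zeta\quad(j\in\mathcal C).\tag{4.6}$$
If $S\cap\mathcal C=\emptyset$, the Woodbury identity gives, for $j,j'\notin S$,
$$\Sigma_{jj'|S}=\mathrm{Cov}(X_j^0,X_{j'}^0)+l_j^T\Omega l_{j'},\qquad U_j(S)=U_j-J^Tl_j,\tag{4.7}$$
where $\Omega=(I_2+\sum_{j\in S}l_jl_j^T)^{-1}$ and $J=\Omega\sum_{j\in S}l_jU_j^T$.

The proof has three steps. We follow the path up to $\tau$, bound the accumulated noise from below, and then follow the next $m$ steps.

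*Step 1)* Suppose that the current model $S$ contains $u_0s<s$ members of $\mathcal M$ and $n_\pm$ members of $\mathcal D_\pm$. Put $u=(n_++n_-)/s$ and $\Delta=n_+-n_-$. We show that the next step preserves the conditions
$$S\cap\mathcal C=\emptyset,\qquad u\le1/4,\qquad|\Delta|\le41,\tag{4.8}$$
which hold at $S_0$. Under (4.8),
$$\Omega^{-1}=\begin{pmatrix}1+u_0+16u&4\Delta/s\\4\Delta/s&1+u\end{pmatrix},\qquad\pi:=(1-u_0)\Omega_{11}=\frac{1-u_0}{1+u_0+16u}+o(1),$$
and $0<\pi\le1$. By (4.7),
$$\pi_j(S)=\begin{cases}1+\pi,&j\in\mathcal M,\\4\pi\big[1\mp\Delta/\{s(1+u)\}\big],&j\in\mathcal D_\pm,\\O(s^{-1/2}),&j\in\mathcal C.\end{cases}$$
For $j\notin\mathcal C$ we have $1\le\omega_j(S)\le1+17/s$. Lemma 5(iii), (4.5) and (4.6) therefore give
$$|T_j(S)/N-\pi_j(S)|\le40/s\quad(j\notin\mathcal C),\qquad T_j(S)/N=o(1)\quad(j\in\mathcal C).$$
Comparison with an unselected member of $\mathcal M$ shows that no member of $\mathcal C$ is selected. It also shows that the gain is at least $N^2/2$.

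If a decoy is selected, then $4\pi\ge1+\pi-o(1)$. This forces $\pi\ge1/3-o(1)$ and $u\le1/8+o(1)$, so $u\le1/4$ is preserved. In this case the two values of $\pi_j(S)$ on $\mathcal D_+$ and $\mathcal D_-$ differ by
$$\frac{8\pi|\Delta|}{s(1+u)}\ge\frac{2|\Delta|}s,$$
in favor of the pool that has been used less. So the step reduces $|\Delta|$ when $|\Delta|=41$.

Thus (4.8) holds up to and including time $\tau$, and $s\le\tau\le5s/4$. When the first member of $\mathcal M$ is selected, we have $u_0=0$ and $1+\pi\ge4\pi-o(1)$. Hence $u\ge1/8-o(1)$, and so $n_+\ge s/17$ at time $\tau$.

*Step 2)* Consider a step $k\le\tau$ that selects from $\mathcal D_+$. The quantities $\pi_j(S)\ge1$, $\omega_j(S)$ and $J^Tl_j$ are the same for all unselected $j\in\mathcal D_+$. Expanding the norm in Lemma 5(iii) and using (4.5) and (4.6), we obtain
$$\omega_j(S)^{1/2}T_j(S)=N\pi_j(S)-(J^Tl_j)_1+U_{j1}+o(\sqrt{\log p}).$$
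So the selected index maximizes $U_{j1}$ among these $j$ up to $o(\sqrt{\log p})$. By Lemma 5(ii), every $j\in S_\tau\cap\mathcal D_+$ has $U_{j1}\ge c_1\sqrt{\log p}$.

From now on, evaluate $\Omega$ and $J$ at $S_\tau$, and let $J_2\in R^L$ be the second row of $J$. By (4.8), $4/5\le\Omega_{22}\le1$ and $|\Omega_{21}|\le C/s$. The first coordinate of $J_2$ is therefore at least
$$\frac{\Omega_{22}}{\sqrt s}\Big(\frac{c_1s\sqrt{\log p}}{17}-\sum_{j\in\mathcal D_-}|U_{j1}|\Big)-\frac{C\zeta}{\sqrt s}.$$
Since $L=o(s\log p)$, with probability tending to 1 we have
$$\|J_2\|\ge c_2\sqrt{s\log p}.\tag{4.9}$$

*Step 3)* Suppose that $S=S_\tau\cup A$ with $A=\{t+1,\dots,m\}\subset\mathcal C$. We show that $t$ is selected next.

Write $\Gamma=\Gamma(m,\lambda')$ and $\nu=\Omega_{22}$. By (4.7), after removing $S_\tau$, the block $\mathcal C$ has covariance $\Gamma+\nu vv^T$ and noise scores $U_x-v_xJ_2$. We have $v^T\Gamma^{-1}v\le4\eta^2/\lambda\le1/2$, so
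$$\kappa:=1+\nu v_A^T\Gamma_{AA}^{-1}v_A\in[1,3/2].$$
Now remove $A$. The Sherman–Morrison formula and Lemma 3(ii) give, for $x\le t$,
$$\Sigma_{xx|S}=d_t^2+\frac{\nu(v_x+f_t)^2}\kappa,\qquad\Big\|U_x(S)+\frac{v_x+f_t}\kappa J_2\Big\|\le C\Big(\sum_{j\in\mathcal C}\|U_j\|^2\Big)^{1/2}.$$
The last bound is $O_p(\sqrt{mL})$. By (2.4) and Lemma 5(iii), uniformly in $t$ and $x$,
$$T_x(S)=\kappa^{-1}\|J_2\|\,\psi(v_x)+o_p\big(m^{-3/2}\sqrt{s\log p}\big),\tag{4.10}$$
where
$$\psi(w)=\frac{w+f_t}{\{d_t^2+\nu(w+f_t)^2/\kappa\}^{1/2}}\ \text{ for FR},\qquad\psi(w)=\frac{w+f_t}{(1+w^2)^{1/2}}\ \text{ for SC}.$$

Lemma 3(ii) gives $(v_t+f_t)^2\le1/2$. Differentiation then shows that $\psi'\ge1/4$ on $[0,v_t]$ in both cases. Since $v_t-v_x\ge\eta m^{-3/2}$ for $x<t$, (4.9) and (4.10) imply
$$T_t(S)>\max_{x<t}T_x(S),\qquad T_t(S)\ge c_3(v_t+f_t)\sqrt{s\log p}\ge c_3\eta\sqrt{s\log p/m}.$$
Every remaining decoy has $T_j(S)\le C\sqrt{L+\log p}$ by (4.6). For small $c_\lambda$, (2.4) makes this less than $T_t(S)$. So $\mathcal C$ is selected in the order $m,\dots,1$.

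Each gain is at least the squared statistic $T_t(S)^2$ of the selected index. Together with Step 1, this proves the bound on $\min_{k\le\tau+m}G_k$. At the last step, Lemma 3(ii) with $v_0=\eta/\sqrt m$ gives
$$G_{\tau+m}\ge c_3^2\,s\log p\cdot\frac{\eta^2}m\Big(\frac m3\Big)^{1-\sqrt{\lambda'}}\ge\frac{c_3^2\eta^2}6\,\frac{s\log p}{m^{\sqrt\lambda}}.$$
Here we used $\sqrt{\lambda'}\le\sqrt\lambda+1/m$ and $m^{1/m}\le2$. ∎

## 5. Conclusions

Spurious gains on a forward path can be proportional to the size of the current model, and their worst-case order decays like $m^{-\sqrt\lambda}$ after the true model is covered. The exponent is the same for FR and SC. Stopping on time requires a threshold of order $L+|S|\log p_n$, and Corollary 1 gives the cost of a smaller threshold.

These are worst-case orders, and we have not calibrated the constants for practical use. The stochastic lower bounds are proved for normal models in the range (2.4), where $m$ is at most a constant fraction of $\tau$. For pure noise, Theorem 2 gives $G_k\le C_Uk^{1-\sqrt\lambda}(L+\log p_n)$. We do not know whether this is attained with Gaussian errors.

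## References

Bachoc, F., Blanchard, G. and Neuvial, P. (2018). On the post selection inference constant under restricted isometry properties. *Electronic Journal of Statistics 12*, pp. 3736–3757.

Berk, R., Brown, L., Buja, A., Zhang, K. and Zhao, L. (2013). Valid post-selection inference. *The Annals of Statistics 41*, pp. 802–837.

Cario, M. C. and Nelson, B. L. (1997). Modeling and generating random vectors with arbitrary marginal distributions and correlation matrix. Technical report, Northwestern University.

Chen, J. and Chen, Z. (2008). Extended Bayesian information criteria for model selection with large model spaces. *Biometrika 95*, pp. 759–771.

Cheng, M. Y., Honda, T. and Zhang, J. T. (2016). Forward variable selection for sparse ultra-high dimensional varying coefficient models. *Journal of the American Statistical Association 111*, pp. 1209–1221.

Das, A. and Kempe, D. (2011). Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. arXiv:1102.3975.

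Elenberg, E. R., Khanna, R., Dimakis, A. G. and Negahban, S. (2018). Restricted strong convexity implies weak submodularity. *The Annals of Statistics 46*, pp. 3539–3568.

Hamilton, D. (1987). Sometimes $R^2>r^2_{yx_1}+r^2_{yx_2}$: correlated variables are not always redundant. *The American Statistician 41*, pp. 129–132.

Hardy, G. H., Littlewood, J. E. and Pólya, G. (1952). *Inequalities.* 2nd Edition. Cambridge: Cambridge University Press.

Honda, T. and Lin, C.-T. (2020). Forward variable selection for sparse ultra-high dimensional generalized varying coefficient models. Discussion Paper 2020-01, Graduate School of Economics, Hitotsubashi University.

Ing, C. K. and Lai, T. L. (2011). A stepwise regression method and consistent model selection for high-dimensional sparse linear models. *Statistica Sinica 21*, pp. 1473–1513.

Kozbur, D. (2020). Analysis of testing-based forward model selection. *Econometrica 88*, pp. 2147–2173.

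Schumaker, L. (2007). *Spline Functions: Basic Theory.* 3rd Edition. Cambridge: Cambridge University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics 12*, pp. 389–434.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* New York: Springer.

Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *Journal of the American Statistical Association 104*, pp. 1512–1524.

Zheng, Q., Hong, H. G. and Li, Y. (2020). Building generalized linear models with ultrahigh dimensional features: a sequentially conditional approach. *Biometrics 76*, pp. 47–60.

## Supplementary Material

### S1 Proofs of Lemmas 1–5

**Proof of Lemma 1.** We may assume $m\ge2$. Write $\mu=\sqrt\lambda$. For $x<m$ we have $h_x=\alpha_x+(g_x/g_{x+1})h_{x+1}$, that is,
$$\frac{g_x}{g_{x+1}}=\frac{h_x}{h_{x+1}}\Big(1-\frac{\alpha_x}{h_x}\Big).$$
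Multiplying these identities and using $h_m=m^{-1/2}$, we get
$$\log\frac{g_1^2}{g_m^2}\le\log h_1^2+\log m-2\sum_{x=2}^{m-1}\frac{\alpha_x}{h_x}.$$
Since $\alpha_x\ge(x+1)^{-3/2}/2$, the arithmetic–geometric mean inequality gives
$$\frac{\alpha_x}{2h_x}+\frac{\alpha_x}{2h_x}+\frac{\mu^3h_x^2}4\ge\frac{3\mu}4(4\alpha_x^2)^{1/3}\ge\frac{3\mu}{4(x+1)}.$$
Sum this over $2\le x\le m-1$ and use the hypothesis:
$$2\sum_{x=2}^{m-1}\frac{\alpha_x}{h_x}\ge\frac{3\mu}2\Big(H_m-\frac32\Big)-\frac\mu2(H_m+D)+\frac{\mu^3h_1^2}2\ge\mu\log m-\frac94-\frac D2+\frac{\mu^3h_1^2}2.$$
Finally, $\log h_1^2-\mu^3h_1^2/2\le\log(2/\mu^3)-1$ and $2e^{5/4}<7$. ∎

**Proof of Lemma 2.** The statement for the normal model is elementary least squares. In the general case, condition on covariates for which Assumption W holds. Since $\|\boldsymbol W_{iS}\|^2\le C|S|$,
$$\|d\|_\infty\le C\sqrt{K_nL/n}\,\|d\|\qquad(d\in\mathcal V_S,\ |S|\le K_n).\tag{S1.1}$$

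Put $\widetilde\varepsilon_i=\sigma_i^{-1/2}\varepsilon_i$. For a unit vector $d$, Bernstein's inequality (van der Vaart and Wellner (1996), Lemma 2.2.11) gives
$$\mathrm P\{|d^T\widetilde\varepsilon|>C(\sqrt t+t\|d\|_\infty)\}\le2e^{-t}.$$
Let $S\subset S'$ be arbitrary, with $S=\emptyset$ allowed, and put $q=|S'\setminus S|$. The unit sphere of the range of $P_{S'}-P_S$ has a $1/2$-net of at most $5^{qL}$ points. There are at most $(2p)^r$ pairs with $|S'|=r$. Take $t=2qL+4|S'|\log p_n$, so that $\sqrt t\|d\|_\infty\le C\delta_n$. A union bound shows that, with probability tending to 1,
$$\|(P_{S'}-P_S)\widetilde\varepsilon\|^2\le C(qL+|S'|\log p_n)\quad\text{for all }S\subset S',\ |S'|\le K_n.\tag{S1.2}$$

Write $\rho(\theta)=(\sigma_i^{-1/2}\{Y_i-b'(\theta_i)\})_i$. Suppose that $\theta$ and $\theta'=\theta+(\sigma_i^{-1/2}d_i)_i$ are both within $O(\delta_n)$ of $\theta^*$ in the maximum norm. Taylor's theorem gives
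$$\Lambda(\theta')-\Lambda(\theta)=2\rho(\theta)^Td-d^TD_1d,\qquad\rho(\theta)-\rho(\theta')=D_2d,\tag{S1.3}$$
where $D_1$ and $D_2$ are diagonal matrices equal to $I+O(\delta_n)$.

By Assumption CF, $\|\rho(\theta^0)-\widetilde\varepsilon\|\le C\sqrt L$. With (S1.2), this yields
$$\|P_S\rho(\theta^0)\|\le R:=C\sqrt{K_n(L+\log p_n)}.$$
Let $\mathcal M\subset S$, $\theta=\theta^0$, $d\in\mathcal V_S$ and $\|d\|=4R$. By (S1.1), the expansion (S1.3) applies, and it gives $\Lambda(\theta')<\Lambda(\theta^0)$. By concavity, $\widehat\theta_S$ exists and equals $\theta^0+(\sigma_i^{-1/2}d_{S,i})_i$ for some $d_S\in\mathcal V_S$ with $\|d_S\|\le4R$. In particular, $\|\widehat\theta_S-\theta^*\|_\infty\le C\delta_n$. The score equation is $P_S\rho_S=0$.

(i) Put $d=d_{S'}-d_S\in\mathcal V_{S'}$. Expansion around $\widehat\theta_{S'}$ gives $G(S,S')=\{1+O(\delta_n)\}\|d\|^2$ and $\rho_S-\rho_{S'}=D_2d$. Hence
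$$u=d+P_{S'}(D_2-I)d,\qquad u'=(I-P_{S'})(D_2-I)d.$$
This proves (i), and also shows that $\|u\|^2=\{1+O(\delta_n)\}G(S,S')$.

(iii) We have $u=(P_{S'}-P_S)\rho_S$ and $(P_{S'}-P_S)d_S=0$. By (S1.3), $\|\rho_S-\rho(\theta^0)+d_S\|\le C\delta_nR$. Therefore
$$\|u\|\le\|(P_{S'}-P_S)\widetilde\varepsilon\|+C\sqrt L+C\delta_nR.$$
Assumption UB gives $\delta_n^2R^2=o(L+\log p_n)$, so (iii) follows from (S1.2).

(ii) Let $d=P_j\rho_S$. Then $\|d\|\le\|P_{S\cup\{j\}}\rho_S\|\le CR$, so (S1.3) applies at $\theta=\widehat\theta_S$. It gives $G_j^{SC}(S)\ge(1-C\delta_n)\|d\|^2$. ∎

**Proof of Lemma 3.** (i) Since $a<1/2$, we have $d_y^2\ge1-a^2/2\ge7/8$. For $x<y$,
$$-\Gamma_{xy}=a_yd_y-\sum_{y<z\le m}a_z^2,\qquad\frac{a^2}{y+2}-\frac{a^2}m\le\sum_{y<z\le m}a_z^2\le\frac{a^2}{y+1}.$$
Put $a_*=a(1-a)=(1-\lambda)/4$, and note that $a^2\le a_*$. Then
$$0\le-\Gamma_{xy}\le\frac{a_*}{y+1}+\frac{a^2}{(y+1)(y+2)}+\frac{a^2}m\le a_*\Big(\frac1y+\frac1m\Big).$$

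We use the classical Schur test for the kernel $1/(x\vee y)$ (Hardy, Littlewood and Pólya (1952), Chapter IX), keeping its boundary term. For $w\in R^m$,
$$\sum_{x,y}\frac{|w_xw_y|}{x\vee y}\le\sum_xw_x^2\sqrt x\sum_y\frac{y^{-1/2}}{x\vee y}\le\sum_xw_x^2\big(4-2\sqrt{x/m}\big).$$
The Cauchy–Schwarz inequality gives $\|w\|_1^2/m\le2\sum_xw_x^2\sqrt{x/m}$. Hence
$$|w^T(\Gamma-I)w|\le4a_*\|w\|^2=(1-\lambda)\|w\|^2.$$

(ii) Choose $r\in R^m$ with $q_x^Tr=v_x$ for all $x$. Then $\|r\|^2=v^T\Gamma^{-1}v$. The vectors $q_y$, $y\in A$, span the same space as $\boldsymbol e_y$, $y\in A$. So the residual of $q_x$ is $d_x\boldsymbol e_x-\sum_{x<y\le t}a_y\boldsymbol e_y$. Its squared norm is $d_t^2$, and its inner product with $r$ is $v_x+f_t$, where $f_t=\sum_{y>t}a_yr_y$.

Taking $x=t$ gives $d_tr_t=v_t+f_t$, which proves the upper bound. It also gives $f_{t-1}=f_t+a_t(v_t+f_t)/d_t$, with $f_m=0$. Hence all $f_t\ge0$, and
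$$v_0+f_{t-1}\ge(1+a_t)(v_0+f_t)\ge\Big(\frac{t+2}{t+1}\Big)^a(v_0+f_t).$$
Iterating this inequality proves the lower bound. ∎

**Proof of Lemma 4.** We transform a Gaussian vector coordinatewise, as in Cario and Nelson (1997). Let $\chi$ be truncation at $\pm M$, scaled to have unit variance under $N(0,1)$. Let $\chi_k$, $k\ge1$, be its coefficients in the orthonormal Hermite basis. Choose $M=M(\lambda)$ so that $\chi_1^2\ge1-\lambda/4$.

If $Q$ is a correlation matrix, applying $\chi$ to the coordinates of an $N(0,Q)$ vector gives covariance $\sum_k\chi_k^2Q^{\circ k}$. Here $Q^{\circ k}$ is the entrywise power.

Let $\mathcal Q$ be the compact convex set of correlation matrices with $Q\preceq4I$. On $\mathcal Q$, the Schur product theorem gives $0\preceq Q^{\circ k}\preceq4I$. If $\Gamma$ is the target matrix, the continuous map
$$Q\mapsto\chi_1^{-2}\Big(\Gamma-\sum_{k\ge2}\chi_k^2Q^{\circ k}\Big)$$
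therefore sends $\mathcal Q$ into itself. By Brouwer's theorem it has a fixed point, and this fixed point yields covariance $\Gamma$. ∎

**Proof of Lemma 5.** The procedures do not depend on the basis of the spline space. The Gram matrix of $B$ has eigenvalues of order $1/L$ (Schumaker (2007)), so $\sup_z\|\phi(z)\|^2\le CL$. Put
$$\widehat A_{jj'}=\frac1n\sum_iX_{ij}X_{ij'}\phi(Z_i)\phi(Z_i)^T.$$
Each summand has mean $\Sigma_{jj'}I_L$, norm at most $CL$, and second moment of norm at most $CL$. The matrix Bernstein inequality (Tropp (2012), Theorem 1.4) gives, for $0<t\le1$,
$$\mathrm P\{\|\widehat A_{jj'}-\Sigma_{jj'}I_L\|>t\}\le2L\exp\{-nt^2/(CL)\}.$$
Hence, with probability tending to 1, uniformly in $|S|\le(C_0+1)s$,
$$\|\widehat A_{SS}-\Sigma_{SS}\otimes I_L\|\le\delta':=Cs\sqrt{L\log p/n}=o(s^{-3}).\tag{S1.4}$$

*The assumptions.* For these $S$, we have $\lambda'I\preceq\Sigma_{SS}\preceq CI$ and $\Sigma_{jj}\le1+4\eta^2/m$. Moreover,
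$$\lambda'-\lambda(1+4\eta^2/m)=\lambda\eta^2/m,\qquad\delta'=o(1/m).$$
So (S1.4) gives Assumptions EV and W. Assumption UB follows from (2.4). Assumptions X, B and E hold by construction. Assumption CF holds because the coefficients are constant and $|\theta_i^*|\le2s\gamma\to0$.

We now check the further assumptions of HL, in their notation. Their conditions on $Z$ and $\mathrm E\{X_j^2|Z\}$ are immediate. The functions $\boldsymbol g_S^*$ and $h_{jS}^*$ are constant, with $\|\boldsymbol g_S^*\|_1+|h_{jS}^*|\le Cs\gamma$. If $\mathcal M\not\subset S$, then
$$\sum_{j\in\mathcal M\setminus S}\pi_j(S)\ge\lambda|\mathcal M\setminus S|.$$
Thus their Assumption LB holds with $\rho_{LB}=\lambda\gamma/2$. Condition (2.8) of HL is the first condition on $\gamma$ in (3.1). Their quantity $\Delta$ equals $s\gamma^2$, so condition (2.9) of HL holds for large $C_0$.

*The noise scores.* Given the covariates, the $U_j$ are jointly Gaussian with covariance blocks $\widehat A_{jj'}$, and $\widehat A_{jj}\preceq2I_L$. Markov's inequality gives the two $O_p$ bounds. Gaussian concentration and a union bound give (i).

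For (ii), take $2s$ disjoint subsets of $\mathcal D_+$, each of size at least $\sqrt p$. The corresponding $U_{j1}$ have variances $1+o(1)$ and covariances $o(1)$. Sudakov's inequality shows that the maximum over each subset has mean at least $4c_1\sqrt{\log p}$. By Gaussian concentration, it is below $2c_1\sqrt{\log p}$ with probability $o(1)$. See van der Vaart and Wellner (1996), Appendix A.2, for both facts. By Markov's inequality, with probability tending to 1 at most $s$ subsets fail.

*The selection statistics.* The statistic $T_j(S)$ is the norm of
$$\widehat M^{-1/2}\Big(N\sum_{j'\in\mathcal M\setminus S}\widehat A_{jj'|S}\,\boldsymbol e_1+U_j-\widehat A_{jS}\widehat A_{SS}^{-1}U_S\Big),$$
where $\widehat A_{jj'|S}$ is the Schur complement, $\widehat M=\widehat A_{jj|S}$ for FR, and $\widehat M=\widehat A_{jj}$ for SC. Inversion and the inverse square root are Lipschitz in operator norm on symmetric matrices with spectrum in a fixed compact subset of $(0,\infty)$. By (S1.4), replacing $\widehat A$ with $\Sigma\otimes I_L$ changes the displayed vector by at most
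$$C\delta'\sqrt s\,\big(N\,1\{\mathcal M\not\subset S\}+\zeta\big).$$
By (3.1) and (2.4),
$$\delta'\sqrt sN=C\sqrt{s^3L\gamma^2\log p}=o(\sqrt{\log p}),\qquad\delta'\sqrt s\,\zeta\le\frac{Cs^{3/2}L\log p}{\sqrt n}=o\Big(\frac{\sqrt{\log p}}s\Big).$$
This proves (iii). ∎
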